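# A SHORT COMPLEXITY PROOF FOR A PRIMAL-DUAL IPM FOR SDO BASED ON A KERNEL FUNCTION WITH A LOGARITHMIC BARRIER TERM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the iteration bounds stated by Guemmaz, Djeffal and Bounibane for a primal-dual interior-point method (IPM) for semidefinite optimization (SDO). For all kernel parameters $q>1$ and integers $s\ge1$, and with the usual strictly feasible start near the central path, we obtain $O\big(qs\,n^{\frac{sq+1}{2sq}}\log\frac n\varepsilon\big)$ iterations for large updates and $O\big((qs)^{3/2}\sqrt n\log\frac n\varepsilon\big)$ for small updates. The second bound implies their $O(q^2s^2\sqrt n\log\frac n\varepsilon)$. The proof compares a damped Nesterov–Todd step with a gradient step on the eigenvalues, and never differentiates a matrix function. It covers the standard default step, an explicit shorter step, and exact line search. The explicit step replaces a closed formula of the original paper, which can increase the barrier function.

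## 1. INTRODUCTION

Primal-dual IPMs for SDO are commonly built on the scaling of Nesterov and Todd [9]. Peng, Roos and Terlaky [11] improved the complexity of large-update methods by replacing the logarithmic kernel with a self-regular one. Bai, El Ghami and Roos [1] simplified the analysis for linear optimization, and their scheme was carried over to SDO in [5, 12].

Guemmaz, Djeffal and Bounibane [7] applied this scheme to the kernel function

$$
\psi(t)=\frac{t^2-1}{2}-\frac{\log t}{2}-\frac1{2s}\sum_{j=1}^s\frac{t^{1-jq}-1}{1-jq},\qquad q>1,\quad s\in\mathbb N\setminus\{0\}.\tag{1.1}
$$

The case $s=1$ is due to Bouafia, Benterki and Yassine [3]. The scheme, which is the simplest earlier route to these bounds known to us, has four main ingredients:

1. the inequality $\Phi\big((V_1^{1/2}V_2V_1^{1/2})^{1/2}\big)\le\frac12(\Phi(V_1)+\Phi(V_2))$ for the matrix barrier $\Phi$, which rests on singular value inequalities for products;
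2. first and second derivatives of $\Phi$ along lines of noncommuting matrices;
3. a chain of lemmas turning these derivatives into a step size and a decrease;
4. an extremal inequality for $\Phi(\beta V)$, involving the inverse of $\psi$.

We need none of them. The first three are replaced by Lemma 4.1, which combines a difference of squares with Jensen's inequality and loses nothing in the constant. The fourth is replaced by an estimate for each eigenvalue separately (Lemma 3.2). The only matrix theorems used are the spectral theorem and Schur's triangularization.

Several ideas are borrowed. The default step, the inequalities (3.2) and the way of counting inner iterations come from [1, 11]. Triangularizing and then applying Jensen's inequality is the classical argument behind Fan's comparison of a matrix with its symmetric part [6]; see also [2, Chapter III]. Passing to the symmetric part of the primal-dual product, and forming the sum and difference of the scaled directions, are familiar from other IPMs for SDO [4, 8, 10]. Our contribution is the observation that these devices give the whole descent estimate for the kernel direction directly.

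Section 2 describes the problem and the algorithm. Section 3 treats the kernel function and the update of the barrier parameter. Section 4 proves the iteration bounds. Section 5, which is not part of the proof, explains why the closed step formula of [7] is replaced. Section 6 concludes.

## 2. STATEMENT OF THE PROBLEM

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. With $A\bullet B=\operatorname{Tr}(AB)$, the primal and dual problems are

$$
\text{(P)}\quad\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},
$$

$$
\text{(D)}\quad\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.
$$

A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and $|\cdot|$ for the Euclidean norm of a vector. Throughout,

$$
p=sq>1,\qquad \gamma=\frac{p+1}{2p}\in\Big(\frac12,1\Big).
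$$

### 2.1. The search directions

For a strictly feasible triple and $\mu>0$, the Nesterov–Todd scaling is

$$
D=\big[X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big]^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.
$$

Thus $V\succ0$, and $V^2$ is similar to $XS/\mu$. Let $v_1,\dots,v_n$ be the eigenvalues of $V$. The matrix $\psi'(V)$ has the same eigenvectors as $V$, with eigenvalues $\psi'(v_k)$. Put

$$
\Phi(V)=\sum_{k=1}^n\psi(v_k),\qquad \sigma=\|\psi'(V)\|.
$$

In the notation of [7], $\sigma=2\delta(V)$. With $\bar A_i=DA_iD/\sqrt\mu$, the scaled directions solve

$$
\bar A_i\bullet D_X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V).\tag{2.1}
$$

So $D_S$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto the span of the $\bar A_i$ and onto its orthogonal complement among symmetric matrices. In particular,

$$
\|D_X-D_S\|=\|D_X+D_S\|=\sigma.\tag{2.2}
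$$

A step of size $\alpha$ leads to

$$
X_+=\sqrt\mu\,D(V+\alpha D_X)D,\quad y_+=y+\alpha\Delta y,\quad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}.\tag{2.3}
$$

By (2.1), this triple satisfies the equality constraints. If it is strictly feasible, let $V_+$ be its scaled matrix for the same $\mu$. Then

$$
V_+^2\ \text{ is similar to }\ (V+\alpha D_X)(V+\alpha D_S).\tag{2.4}
$$

### 2.2. The generic primal-dual IPM for SDO

```text
Input: τ ≥ 1, ε > 0, 0 < θ < 1, μ⁰ > 0, and a strictly feasible
       triple (X, y, S) with Φ(V) ≤ τ at μ = μ⁰.
μ := μ⁰
while nμ ≥ ε do                        (outer iteration)
    μ := (1 − θ)μ
    while Φ(V) > τ do                  (inner iteration)
        solve (2.1) and choose an admissible step size α
        replace (X, y, S) by the triple (2.3)
    end while
end while
```

*Fig. 1. The algorithm. The matrix $V$ always refers to the current $X$, $S$ and $\mu$.*

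The function $\psi'$ increases from $-\infty$ to $0$ on $(0,1]$. For $\sigma>0$ we may therefore define $\rho\in(0,1)$, $L$ and $\alpha_*$ by

$$
\psi'(\rho)=-2\sigma,\qquad L=\psi''(\rho),\qquad \alpha_*=\frac{1}{3(p+1)(6s)^{1/p}\sigma^{2\gamma}}.\tag{2.5}
$$

The number $1/L$ is the default step of [1], introduced in [7] after Lemma 4.5. Lemma 4.2 will show that $\alpha_*\le1/L$ in every inner iteration.

We call every $\alpha\in[\alpha_*,1/L]$ *admissible*. We also admit any strictly feasible step that reduces $\Phi$ at least as much as one of these. This includes exact line search.

## 3. THE PROPERTIES OF THE KERNEL FUNCTION

We have $\psi(1)=\psi'(1)=0$, $\psi''(1)=\frac{6+q(s+1)}4$, and

$$
\psi'(t)=t-h(t),\qquad h(t)=\frac1{2t}+\frac1{2s}\sum_{j=1}^st^{-jq}.
$$

**Lemma 3.1.** *On $(0,\infty)$, the function $\psi''$ is decreasing and the function $g(x)=\psi(\sqrt x)$ is convex. Moreover,*

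$$
t^{-p}\le2s\,h(t),\qquad 1+\frac{h(t)}t\le\psi''(t)\le1+p\,\frac{h(t)}t\qquad(t>0),\tag{3.1}
$$

$$
(t-1)^2\le2\psi(t)\le\psi'(t)^2\qquad(t>0),\tag{3.2}
$$

$$
2\psi(t)\le\min\{t^2-1,\ \psi''(1)(t-1)^2\}\qquad(t\ge1).\tag{3.3}
$$

*Proof.* The function $h$ is a convex combination of powers $t^{-r}$ with $1\le r\le p$, in which $t^{-p}$ has weight $\frac1{2s}$. This gives (3.1). It also shows that $\psi''=1-h'$ decreases and that $g'(t^2)=\frac12-\frac{h(t)}{2t}$ increases.

Since $\psi''\ge1$, Taylor's formula at $1$ gives the left half of (3.2). Taylor's formula at $t$ gives the right half:

$$
0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.
$$

For (3.3), integrate the inequalities $\psi'(t)\le t$ and $\psi''(t)\le\psi''(1)$ from $1$. ∎

An update of $\mu$ replaces $V$ by $V/\sqrt{1-\theta}$. The next lemma bounds its effect.

**Lemma 3.2.** *If $\Phi(V)\le\tau$, then $\Phi(V/\sqrt{1-\theta})\le\Phi_0$, where*

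$$
\Phi_0=\frac{\min\big\{\theta n+2\sqrt{2\tau n}+2\tau,\ \ \psi''(1)\,(\theta\sqrt n+\sqrt{2\tau})^2\big\}}{2(1-\theta)}.\tag{3.4}
$$

*Proof.* Put $\beta=(1-\theta)^{-1/2}$, $a_k=\sqrt{2\psi(v_k)}$ and $t_k=\beta(1+a_k)$. We claim that $\psi(\beta v_k)\le\psi(t_k)$. If $\beta v_k\ge1$, this holds because $v_k\le1+a_k$ by (3.2). Otherwise $v_k<\beta v_k<1$, and (3.2) gives

$$
\psi(\beta v_k)\le\psi(v_k)=\tfrac12a_k^2\le\psi(1+a_k)\le\psi(t_k).
$$

Now $t_k^2-1=\beta^2(\theta+2a_k+a_k^2)$ and $0\le t_k-1\le\beta(\theta+a_k)$. Apply (3.3) to each $t_k$ and sum, using $\sum a_k^2\le2\tau$ and its consequence $\sum a_k\le\sqrt{2\tau n}$. ∎

## 4. COMPLEXITY ANALYSIS

### 4.1. The decrease of the barrier and the step size

**Lemma 4.1.** *If $\sigma>0$ and $0<\alpha\le1/L$, then the triple (2.3) is strictly feasible and*

$$
\Phi(V_+)\le\Phi(V)-\tfrac14\alpha\sigma^2.
$$

*Proof.* Write $V+\alpha D_X=N+E$ and $V+\alpha D_S=N-E$, where

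$$
N=V-\frac\alpha2\psi'(V),\qquad E=\frac\alpha2(D_X-D_S).
$$

By (2.2), $\|N-V\|=\|E\|=\alpha\sigma/2$.

*Feasibility.* Since $\psi'(v_k)\ge-\sigma=\psi'(\rho)+\sigma$, we have $v_k>\rho$. As $\psi''\le L$ on $[\rho,\infty)$,

$$
\sigma\le\psi'(v_k)-\psi'(\rho)\le L(v_k-\rho).
$$

Hence $V\succeq(\rho+\alpha\sigma)I$. It follows that $N\succeq(\rho+\alpha\sigma/2)I$ and $N\pm E\succeq\rho I$. So the step is strictly feasible.

*From $V$ to $N$.* The eigenvalues of $N$ are $\nu_k=v_k-\frac\alpha2\psi'(v_k)\ge\rho$. The scalar Taylor formula, summed over $k$, gives

$$
\Phi(N)\le\Phi(V)-\tfrac12\alpha\sigma^2+\tfrac18L\alpha^2\sigma^2.\tag{4.1}
$$

*From $N$ to $V_+$.* By (2.4), the real matrix $(N+E)(N-E)$ has real eigenvalues. By Schur's theorem it is therefore triangular in some orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$. Its diagonal entries in this basis are the squares of the eigenvalues $\lambda_i$ of $V_+$. Since $N$ and $E$ are symmetric,

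$$
\lambda_i^2=(Nu_i+Eu_i)^T(Nu_i-Eu_i)=|Nu_i|^2-|Eu_i|^2.\tag{4.2}
$$

Here $|Nu_i|\ge\rho+\alpha\sigma/2\ge\rho+|Eu_i|$, so $\lambda_i^2\ge\rho^2$. On $[\rho^2,\infty)$, Lemma 3.1 gives $g'\ge g'(\rho^2)\ge-\frac{h(\rho)}{2\rho}\ge-\frac L2$. Thus

$$
\psi(\lambda_i)=g(\lambda_i^2)\le g(|Nu_i|^2)+\tfrac L2|Eu_i|^2.
$$

Let $w_k$ be orthonormal eigenvectors of $N$ for the eigenvalues $\nu_k$. The weights $(u_i^Tw_k)^2$ sum to $1$ over either index. By Jensen's inequality,

$$
g(|Nu_i|^2)=g\Big(\sum_k(u_i^Tw_k)^2\nu_k^2\Big)\le\sum_k(u_i^Tw_k)^2\psi(\nu_k).
$$

Summing the last two displays over $i$, we get

$$
\Phi(V_+)\le\Phi(N)+\tfrac L2\|E\|^2=\Phi(N)+\tfrac18L\alpha^2\sigma^2.\tag{4.3}
$$

The lemma follows from (4.1), (4.3) and $L\alpha\le1$. ∎

**Lemma 4.2.** *If $\sigma\ge1$, then $\alpha_*\le1/L$.*

*Proof.* We have $\rho\le h(\rho)=\rho+2\sigma\le3\sigma$. By (3.1), $1/\rho\le(6s\sigma)^{1/p}$ and

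$$
L\le(p+1)\frac{h(\rho)}\rho\le3(p+1)\sigma(6s\sigma)^{1/p}=\frac1{\alpha_*}.\qquad∎
$$

### 4.2. Iteration bound

**Theorem 4.3.** *Let $q>1$, $s\in\mathbb N\setminus\{0\}$ and $0<\varepsilon<n\mu^0$. With admissible steps, the algorithm of Fig. 1 is well defined and stops after at most*

$$
12\,p\,(6s)^{1/p}\,(2\Phi_0)^{\gamma}\left\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\right\rceil\tag{4.4}
$$

*inner iterations in total. Its output is strictly feasible and satisfies $X\bullet S\le\varepsilon(1+\sqrt{2\tau/n})^2$.*

*In particular, with the usual normalization $\mu^0=1$, and with $\varepsilon\le n/2$ and $\theta$ bounded away from $1$, the following bounds hold with constants independent of $q$ and $s$.*

*(i) For large updates, $\tau=O(n)$ and $\theta=\Theta(1)$, the number of iterations is*

$$
O\Big(qs\,n^{\frac{sq+1}{2sq}}\log\frac n\varepsilon\Big).
$$

*(ii) For small updates, $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, it is*

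$$
O\Big((qs)^{3/2}\sqrt n\log\frac n\varepsilon\Big),\quad\text{and hence}\quad O\Big(q^2s^2\sqrt n\log\frac n\varepsilon\Big).
$$

*Proof.* Consider an inner iteration and put $F=2\Phi(V)$. By (3.2), $\sigma^2\ge F>2\tau\ge2$. By Lemmas 4.1 and 4.2, admissible steps exist and preserve strict feasibility, and $F_+=2\Phi(V_+)$ satisfies

$$
F-F_+\ge\frac{\alpha_*\sigma^2}2\ge\frac{F^{1-\gamma}}{6(p+1)(6s)^{1/p}}.
$$

Since $x\mapsto x^\gamma$ is concave,

$$
F^\gamma-F_+^\gamma\ge\gamma F^{\gamma-1}(F-F_+)\ge\frac1{12\,p\,(6s)^{1/p}}.
$$

By Lemma 3.2, each inner loop starts with $F\le2\Phi_0$, and $F$ is never negative. So the loop has at most $12p(6s)^{1/p}(2\Phi_0)^\gamma$ iterations. Since $1-\theta<e^{-\theta}$, there are at most $\lceil\theta^{-1}\log(n\mu^0/\varepsilon)\rceil$ outer iterations. This proves (4.4).

At termination $n\mu<\varepsilon$, and $\sum(v_k-1)^2\le2\tau$ by (3.2). Hence $X\bullet S=\mu\sum v_k^2\le\mu(\sqrt n+\sqrt{2\tau})^2$, which gives the bound on the gap.

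Finally, $(6s)^{1/p}\le6$, because $6s\le6^s\le6^p$. In case (i), the first term of (3.4) gives $\Phi_0=O(n)$. In case (ii), the second term gives $\Phi_0=O(p)$, and $p^\gamma=\sqrt p\,p^{1/(2p)}\le2\sqrt p$. Substituting in (4.4) yields both bounds. ∎

**Remark 4.4.** The explicit estimate [7, (4.3)] is recovered too, apart from the rounding of the number of outer iterations, which is omitted there. The two terms of (3.4) are the two values of $\Phi_0$ used in [7], and our coefficient of $\Phi_0^\gamma$ is at most theirs:

$$
12p(6s)^{1/p}2^\gamma\le12\sqrt2\,qs(9s)^{1/s}\le20\sqrt2\,q(s+8)\le\frac{8\sqrt2\,q(s+8)(1+4qs)}{sq+1}.
$$

The middle inequality is immediate for $s=1$. For $s\ge2$, the arithmetic-geometric mean inequality gives $s(9s)^{1/s}\le6\sqrt s+s-2\le\frac53(s+8)$. The exponent $3/2$ in (ii) can also be read off from the explicit estimate of [7], although it is not stated there.

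## 5. A TEST EXAMPLE FOR THE STEP SIZE

In [7, (4.2)], the step $1/L$ is replaced by the closed formula

$$
\hat\alpha=1/\psi''\big((2\sigma+2)^{-1/p}\big),
$$

which is meant to be a lower bound for it. The derivation uses [7, (3.6)], according to which the root of $\psi'(t)=-2z$ is at least $(4z+2)^{-1/p}$. That root is asymptotic to $(4sz)^{-1/p}$ as $z\to\infty$, so the estimate fails for $s\ge2$. We show that $\hat\alpha$ need not even decrease $\Phi$.

Take $q=2$, $n=2$, $m=1$, $\mu=1$, $c_1=\frac1{10}$ and $c_2=\sqrt{1-c_1^2}$. For $\sigma>0$, define $v_1<v_2<1$ by $\psi'(v_i)=-\sigma c_i$, and put

$$
X=S=C=\operatorname{diag}(v_1,v_2),\quad y=0,\quad A_1=\operatorname{diag}(c_1-1,c_2),\quad b_1=A_1\bullet X.
$$

Then $V=X$, and (2.1) gives $D_X=\frac\sigma2\operatorname{diag}(c_1+1,c_2)$ and $D_S=\frac\sigma2A_1$. Let $\lambda$ be the first diagonal entry of $V_+$ after the step $\hat\alpha$. For fixed $s$ and $\sigma\to\infty$, we have $v_i\sim(2s\sigma c_i)^{-1/p}$ and $\hat\alpha\sim(2\sigma)^{-1-1/p}$. Hence

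$$
\frac{\hat\alpha\sigma}{v_1}\to a=\frac12\Big(\frac s{10}\Big)^{1/(2s)},\qquad \frac{\lambda^2}{v_1^2}\to\kappa=\Big(1+\frac a{20}\Big)^2-\frac{a^2}4.
$$

Also $\Phi(V)\le2\psi(v_1)$, and $\psi(t)\sim t^{1-p}/(2s(p-1))$ as $t\to0$. Therefore

$$
\liminf_{\sigma\to\infty}\frac{\Phi(V_+)}{\Phi(V)}\ge\frac12\,\kappa^{-(p-1)/2}.
$$

As $s\to\infty$, we have $a\to\frac12$ and $\kappa\to0.988125<1$, so the right-hand side tends to infinity. Thus the descent claim [7, Lemma 4.9] fails for $\hat\alpha$, and we claim no iteration bound for that formula. Theorem 4.3 holds for the step $1/L$ that it was meant to estimate, and $\alpha_*$ is a valid closed formula in its place.

## 6. CONCLUSION

The large- and small-update bounds of [7] hold for all $q>1$ and integers $s\ge1$, with the default step $1/L$ or any other admissible step. The central point is identity (4.2). It shows that a damped step does as well as a gradient step on the eigenvalues of $V$, up to an error of at most $\frac L2\|E\|^2$. The remaining estimates concern functions of one variable.

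## REFERENCES

[1] Y. Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.

[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] M. Bouafia, D. Benterki, A. Yassine, An efficient parameterized logarithmic kernel function for linear optimization, *Optim. Lett.* 12 (2018), 1079–1097.

[4] E. de Klerk, *Aspects of Semidefinite Programming*, Kluwer, 2002.

[5] M. El Ghami, Y. Q. Bai, C. Roos, Kernel-function based algorithms for semidefinite optimization, *RAIRO Oper. Res.* 43 (2009), 189–199.

[6] K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations II, *Proc. Nat. Acad. Sci. USA* 36 (1950), 31–35.

[7] A. Guemmaz, E. A. Djeffal, B. Bounibane, *A primal-dual IPMs for SDO problem based on a new kernel function with a logarithmic barrier term*.

[8] Y. Li, T. Terlaky, A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\varepsilon))$ iteration complexity, *SIAM J. Optim.* 20 (2010), 2853–2875.

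[9] Yu. E. Nesterov, M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997), 1–42.

[10] J. Peng, C. Roos, T. Terlaky, New complexity analysis of the primal-dual method for semidefinite optimization based on the Nesterov–Todd direction, *J. Optim. Theory Appl.* 109 (2001), 327–343.

[11] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.* 93 (2002), 129–171.

[12] G. Q. Wang, Y. Q. Bai, C. Roos, Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function, *J. Math. Model. Algorithms* 4 (2005), 409–433.
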